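# Abnormal optimization problems: sensitivity of the optimal value and of the multipliers without growth conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider equality-constrained problems in Banach spaces whose constraints are strongly 2-regular at a well-posed local solution. Along every nondegenerate direction of perturbation, the optimal value is shown to change by $\omega_1t^{1/2}+\omega_2t+o(t)$, where the coefficients are the values of two adjoint problems. We assume neither a growth condition nor the existence of a Lagrange multiplier. Three further results are finite-dimensional. For generic nondegenerate directions the expansion can be differentiated, which gives two-term asymptotics of the multipliers under right-hand side perturbations. If a multiplier exists, the lower bound holds in every direction and extends to inequality constraints. Finally, for sufficiently rich perturbations, 2-regularity is the weakest condition on the first two derivatives of equality constraints that guarantees this bound. The results address questions raised by Arutyunov and Izmailov.

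**Key words.** sensitivity analysis – optimal value function – Lagrange multiplier – abnormal point – 2-regularity

## 1. Introduction. The normal case

We study how the optimal value and the Lagrange multipliers respond to directional perturbations when the derivative of the constraints is not onto. Our aim is to obtain exact formulas with no assumption on how fast the objective function grows on the feasible set.

Let $\Sigma$, $X$, $Y$ be real Banach spaces, let $f:\Sigma\times X\to\mathbf R$ be of class $C^2$, and let $F:\Sigma\times X\to Y$ be of class $C^3$. For a closed ball $B$ centered at $0$, consider the problem

$$\text{minimize } f(\sigma,x)\quad\text{subject to } x\in D(\sigma)\cap B,\qquad D(\sigma)=\{x\mid F(\sigma,x)=0\}.\tag{1}$$

Denote its optimal value by $\omega(\sigma)$ and its solution set by $S(\sigma)$. We assume that $0\in S(0)$ and $f(0,0)=0$. Subscripts $\sigma$ and $x$ denote derivatives, taken at $(0,0)$ unless a point is shown. Put

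$$L(\sigma,x,\lambda)=f(\sigma,x)+\langle\lambda,F(\sigma,x)\rangle,\qquad \Lambda=\{\lambda\in Y^*\mid L_x(\lambda)=0\}.$$

To make the problem local we use the following well-posedness hypothesis.

**(W)** *If $\sigma^k\to0$, $x^k\in D(\sigma^k)\cap B$ and $\limsup f(\sigma^k,x^k)\le0$, then $x^k\to0$.*

This hypothesis involves no rate. For $\dim X<\infty$ it says only that $S(0)=\{0\}$.

The solution is *normal* if $\operatorname{im}F_x=Y$. Then $\Lambda=\{\bar\lambda\}$, and under (W) one has, for every $d\in\Sigma$,

$$\omega(td)=tL_\sigma(\bar\lambda)d+o(t)\quad\text{as }t\to0+;\tag{2}$$

see [15], [10], [7, section 4.3]. This holds however flat the objective function is, and hence however slowly the perturbed solutions converge.

The abnormal case was treated by Arutyunov and Izmailov [1]. Their exact one-term formulas [1, Propositions 4 and 6] are finite-dimensional. They require either a condition that makes the feasible point isolated, or a second-order sufficient condition with $\Lambda\ne\emptyset$. Both imply quadratic growth and confine the perturbed solutions to distance $O(t^{1/2})$. In [1, section 7] they ask whether a quantitative directional lower bound exists without growth conditions. They also point to the stability of multipliers, and to lower bounds for $\Lambda=\emptyset$, as open directions.

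We treat these three matters under 2-regularity, which is a condition on the constraints alone. Theorem 1 is the abnormal counterpart of (2), and Theorem 2 describes the multipliers. Theorem 3 gives a lower bound in all directions when $\Lambda\neq\emptyset$, and Theorem 4 is a converse to it. The last three theorems are finite-dimensional.

The closest growth-free results that we know give only orders of magnitude. They are Avakov's square-root lower bound [1, Theorem 9] and the exact penalty theorem of [4], which amounts to a linear lower bound with an unspecified constant. Adjoint problems of the kind used below come from the theory based on second-order sufficient conditions [11], [7, section 4.8]; see [2] for abnormal cone constraints. Derivative formulas without such conditions rest on convexity, constant rank [14], or first-order regularity [10], [5]. Izmailov [13] showed that special, so-called critical, multipliers are the ones that can be expected to survive generic perturbations.

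## 2. Preliminaries

### 2.1. 2-regularity and rescaling

Assume that $Y_1=\operatorname{im}F_x$ is closed and has a closed complement $Y_2$. Let $P$ be the projector onto $Y_2$ with kernel $Y_1$. Set

$$\Phi(\xi)=F_x\xi+\tfrac12PF_{xx}[\xi,\xi],\qquad \Psi(\zeta,\xi)=\Phi(\xi)+PF_\sigma\zeta,\qquad T(\zeta)=\{\xi\mid\Psi(\zeta,\xi)=0\}.$$

Then $T(\zeta)=-T(\zeta)\subset\ker F_x$, and $T(s\zeta)=s^{1/2}T(\zeta)$ for $s>0$.

For a bounded linear operator $A$ into $Y$, put $\operatorname{sur}A=\inf_{\|\lambda\|=1}\|A^*\lambda\|$. This is the rate of openness of $A$, and it is 1-Lipschitz in $A$.

**Definition 1** ([3], [1]). The mapping $F$ is *2-regular with respect to $h$* if $\Phi'(h)$ is onto. It is *2-regular* if this holds for all $h\in T(0)\setminus\{0\}$. It is *strongly 2-regular* if there is $\nu>0$ such that $\operatorname{sur}\Phi'(\xi)\ge\nu$ whenever $\|\xi\|=1$ and $\|\Phi(\xi)\|\le\nu$.

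In finite dimensions the last two notions coincide.

**Definition 2.** A direction $d\in\Sigma$ is *nondegenerate* if $T(d)\ne\emptyset$ and, for every $M$, there is $\nu>0$ such that $\operatorname{sur}\Phi'(\xi)\ge\nu$ whenever $\|\xi\|\le M$ and $\|\Psi(d,\xi)\|\le\nu$.

In finite dimensions this means that $-PF_\sigma d$ is an attained regular value of $\Phi:\ker F_x\to Y_2$. If moreover $PF_\sigma$ is onto $Y_2$, Sard's theorem shows that almost every $d$ with $T(d)\ne\emptyset$ is nondegenerate. If $F$ is 2-regular and $T(0)\ne\{0\}$, then $T(d)$ is never empty [1, Lemma 1]. In the normal case $P=0$, so $F$ is strongly 2-regular and every direction is nondegenerate.

We use the Lyusternik–Graves theorem in the following uniform form; see [9, chapter 5].

**Lemma 1.** *For all $\nu,C>0$ there is $\varepsilon>0$ with the following property. Let $H$ map the unit ball about $\xi\in X$ into $Y$, and let $H'$ be Lipschitz with constant $C$. If $\operatorname{sur}H'(\xi)\ge\nu$ and $\|H(\xi)\|\le\varepsilon$, then $H$ has a zero within distance $3\|H(\xi)\|/\nu$ of $\xi$.*

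The next rescaling is the blowing-up construction of [8], also used in the proof of [1, Theorem 4]. For $r>0$ define $G_r,R_r,g_r,b_r$ by

$$\begin{aligned}G_r(\zeta,\xi)&=\big(r^{-1}(I-P)+r^{-2}P\big)F(r^2\zeta,r\xi)=\Psi(\zeta,\xi)+rR_r(\zeta,\xi),\\ g_r(\zeta,\xi)&=r^{-1}f(r^2\zeta,r\xi)=f_x\xi+rb_r(\zeta,\xi).\end{aligned}\tag{3}$$

Let $r\to0$. By Taylor's formula and the identity $PF_x=0$, the second derivatives of $R_r$ and $b_r$ remain bounded on bounded sets. Moreover, $R_r$ and $b_r$ converge with their first derivatives, uniformly on bounded sets, to

$$\begin{aligned}R(\zeta,\xi)&=(I-P)\big(F_\sigma\zeta+\tfrac12F_{xx}[\xi,\xi]\big)+P\big(F_{\sigma x}[\zeta,\xi]+\tfrac16F_{xxx}[\xi,\xi,\xi]\big),\\ b(\zeta,\xi)&=f_\sigma\zeta+\tfrac12f_{xx}[\xi,\xi].\end{aligned}$$

### 2.2. Moving a feasible point

In this subsection $F$ is strongly 2-regular and $d$ is nondegenerate. Let $t_k\to0+$, $x^k\in D(t_kd)$ and $x^k\to0$.

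- The sequence is *inner* if $x^k=O(t_k^{1/2})$. We then put $r_k=t_k^{1/2}$.
- It is *outer* if $t_k=o(\|x^k\|^2)$. We then put $r_k=\|x^k\|$.

Every such sequence has a subsequence of one of these types. In both cases put $s_k=t_k/r_k^2$ and $\xi^k=x^k/r_k$. Thus $s_k=1$ in the inner case and $s_k\to0$ in the outer case. By (3) and Definitions 1 and 2,

$$G_{r_k}(s_kd,\xi^k)=0,\qquad \xi^k=O(1),\qquad \liminf\operatorname{sur}\Phi'(\xi^k)>0.\tag{4}$$

Without growth conditions the perturbed solutions may form outer sequences. Along these, a Taylor remainder $o(\|x^k\|^2)$ can be far larger than $t_k$, so $f$ cannot be replaced by its Taylor polynomial. We shall instead compare values of $f$ at exactly feasible points, by means of the following lemma.

**Lemma 2.** *Let $\{x^k\}$ be inner or outer, and let $e\in\Sigma$. There are $C,\delta>0$ and, for large $k$ and $|\tau|\le\delta$, points*

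$$x^k(\tau)\in D(t_kd+\tau r_k^2e),\qquad \|x^k(\tau)-x^k\|\le Cr_k|\tau|,$$

*with the following properties. The mapping $x^k(\cdot)$ is differentiable at $0$. Put*

$$p_k(\tau)=r_k^{-2}f(t_kd+\tau r_k^2e,\,x^k(\tau)).$$

*If $f_x$ vanishes on $T(s_kd+\tau e)$ for all $\tau$ in an interval $\Theta_k\subset[-\delta,\delta]$ of positive length containing $0$, then*

$$|p_k'(0)|\le C,\qquad |p_k(\tau)-p_k(0)-p_k'(0)\tau|\le C\tau^2\quad\forall\,\tau\in\Theta_k.\tag{5}$$

*Proof.* We omit $k$ and write $\zeta=sd$. All estimates are uniform in large $k$ and small $\tau$.

By (3) and (4) there is $v=O(1)$ with $G_r'(\zeta,\xi)(e,v)=0$. Then $G_r(\zeta+\tau e,\xi+\tau v)=O(\tau^2)$, and Lemma 1 gives

$$\xi(\tau)=\xi+\tau v+O(\tau^2),\qquad G_r(\zeta+\tau e,\xi(\tau))=0.$$

Take $x(\tau)=r\xi(\tau)$. Then

$$p(\tau)=r^{-1}f_x\xi(\tau)+b_r(\zeta+\tau e,\xi(\tau)).$$

Up to $O(\tau^2)$, the second term is affine in $\tau$ with bounded coefficients. We must prove the same for the first term, in spite of the factor $r^{-1}$.

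Since $\Psi(\zeta,\xi)=O(r)$, Lemma 1 gives $u=O(r)$ with $\Psi(\zeta,\xi+u)=0$. Since $\Psi'(\zeta,\xi+u)(e,v)=O(r)$, there is $w=O(r)$ with $\Psi'(\zeta,\xi+u)(e,v+w)=0$. Define

$$\begin{aligned}H(\tau,y)&=\Psi(\zeta+\tau e,\,y+u+\tau w)-G_r(\zeta+\tau e,\,y)\\&=\Phi(y+u+\tau w)-\Phi(y)-rR_r(\zeta+\tau e,\,y).\end{aligned}$$

The first expression shows that $H(0,\xi)=0$ and $H'(0,\xi)(1,v)=0$. As $\Phi$ is a polynomial of degree at most two, the second shows that the first and second derivatives of $H$ are $O(r)$ on bounded sets. Therefore

$$\Psi(\zeta+\tau e,\,\xi(\tau)+u+\tau w)=H(\tau,\xi(\tau))=O(r\tau^2).$$

By Lemma 1, the point $\xi(\tau)+u+\tau w$ lies within $O(r\tau^2)$ of $T(\zeta+\tau e)$. For $\tau\in\Theta$ it follows that

$$r^{-1}f_x\xi(\tau)=-f_x(u/r)-\tau f_x(w/r)+O(\tau^2).$$

Thus $p(\tau)=\alpha+\beta\tau+O(\tau^2)$ on $\Theta$, with $\beta=O(1)$. Necessarily $\alpha=p(0)$ and $\beta=p'(0)$. □

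## 3. The adjoint problems and upper bounds

Let $d$ be nondegenerate. As in [1], the value of the *first adjoint problem* is

$$\omega_1(d)=\inf\{f_x\xi\mid\xi\in T(d)\}.$$

Since $T(d)$ is symmetric, $\omega_1(d)\le0$, with equality exactly when $f_x$ vanishes on $T(d)$.

We need a *second adjoint problem* that makes sense without multipliers. Put

$$\mathcal A(d)=\{(\xi,\eta)\in T(d)\times X\mid\Phi'(\xi)\eta+R(d,\xi)=0\},\qquad \psi(\xi,\eta)=b(d,\xi)+f_x\eta.$$

Let $\omega_2(d)$ be the infimum of $\liminf\psi(\xi^k,\eta^k)$ over all bounded sequences $\{(\xi^k,\eta^k)\}\subset\mathcal A(d)$ with $f_x\xi^k\to\omega_1(d)$. If $\dim X<\infty$, this is simply

$$\omega_2(d)=\inf\{\psi(\xi,\eta)\mid(\xi,\eta)\in\mathcal A(d),\ f_x\xi=\omega_1(d)\}.\tag{6}$$

On $\mathcal A(d)$ we have $F_x\eta=-F_\sigma d-\frac12F_{xx}[\xi,\xi]$. Hence, if there is $\lambda\in\Lambda$, then $\omega_1(d)=0$ and

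$$\omega_2(d)=L_\sigma(\lambda)d+\tfrac12\inf_{\xi\in T(d)}L_{xx}(\lambda)[\xi,\xi].\tag{7}$$

This is the value defined in [1, (23)].

**Lemma 3.** *Let $r_k\to0+$. For every bounded sequence $\{(\xi^k,\eta^k)\}\subset\mathcal A(d)$ there are, for large $k$, points $x^k\in D(r_k^2d)$ with $x^k=O(r_k)$ and*

$$f(r_k^2d,x^k)=r_kf_x\xi^k+r_k^2\psi(\xi^k,\eta^k)+o(r_k^2).\tag{8}$$

*Conversely, for any points $x^k\in D(r_k^2d)$ with $x^k=O(r_k)$ there is a bounded sequence in $\mathcal A(d)$ satisfying (8).*

*Proof.* For bounded $\xi\in T(d)$ and bounded $\eta$ we have, uniformly,

$$G_r(d,\xi+r\eta)=r\big(\Phi'(\xi)\eta+R(d,\xi)\big)+o(r).\tag{9}$$

For a given bounded sequence in $\mathcal A(d)$, Lemma 1 therefore gives $x^k\in D(r_k^2d)$ with

$$x^k/r_k=\xi^k+r_k\eta^k+o(r_k).\tag{10}$$

Conversely, let $x^k$ be given. Then $\Psi(d,x^k/r_k)=O(r_k)$, so Lemma 1 gives $x^k/r_k=\xi^k+r_k\tilde\eta^k$ with $\xi^k\in T(d)$ and $\tilde\eta^k=O(1)$. By (9) and nondegeneracy, a change of $\tilde\eta^k$ by $o(1)$ produces $(\xi^k,\eta^k)\in\mathcal A(d)$ satisfying (10).

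In both cases (8) follows from (10) and (3). □

**Proposition 1.** *For nondegenerate $d$,*

$$\limsup_{t\to0+}\omega(td)/t^{1/2}\le\omega_1(d).\tag{11}$$

*If $\omega_1(d)$ is finite, then also*

$$\limsup_{t\to0+}\big(\omega(td)-\omega_1(d)t^{1/2}\big)/t\le\omega_2(d).\tag{12}$$

*Proof.* Every $\xi\in T(d)$ is the first component of a pair in $\mathcal A(d)$. Applying Lemma 3 to constant sequences gives (11).

For (12), fix $r_k\to0+$ and a sequence admitted in the definition of $\omega_2(d)$. Replace the latter by a subsequence along which $\psi$ tends to its lower limit and, after renumbering, $f_x\xi^k-\omega_1(d)=o(r_k)$. Now use (8). □

## 4. Lower bounds and the expansion of the optimal value

Inner sequences are covered by Lemma 3.

**Proposition 2.** *Let $d$ be nondegenerate and $\omega_1(d)$ finite. For every inner sequence, the numbers*

$$q_k=\big(f(t_kd,x^k)-\omega_1(d)t_k^{1/2}\big)/t_k\tag{13}$$

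*are bounded below, and $\liminf q_k\ge\omega_2(d)$.*

*Proof.* With the pairs given by Lemma 3,

$$q_k=(f_x\xi^k-\omega_1(d))/r_k+\psi(\xi^k,\eta^k)+o(1).$$

The first term is nonnegative and the second is bounded. Along any subsequence on which $q_k$ is bounded above, $f_x\xi^k\to\omega_1(d)$, so the definition of $\omega_2(d)$ applies. □

**Theorem 1.** *Let $F$ be strongly 2-regular and let (W) hold. Then, for every nondegenerate $d$, the values $\omega_1(d)$ and $\omega_2(d)$ are finite, and*

$$\omega(td)=\omega_1(d)t^{1/2}+\omega_2(d)t+o(t)\quad\text{as }t\to0+.\tag{14}$$

*If $\omega_1(d)<0$, then every family of $o(t^{1/2})$-optimal feasible points of (1) with $\sigma=td$ is $O(t^{1/2})$.*

*Proof.* Let $t_k\to0+$. It suffices to prove (14) along a subsequence. By (11), $\limsup\omega(t_kd)\le0$. Choose $x^k\in D(t_kd)\cap B$ with

$$f(t_kd,x^k)\le\max\{\omega(t_kd),-1\}+t_k^2.$$

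By (W), $x^k\to0$. Hence $f(t_kd,x^k)\to0$, and so $f(t_kd,x^k)=\omega(t_kd)+O(t_k^2)$. We may assume that the sequence is inner or outer.

*Inner case.* Take the bounded sequence given by Lemma 3. By (8) and (11), $f_x\xi^k\to\omega_1(d)$. Thus $\omega_1(d)$ is finite and $\omega_2(d)<+\infty$. Proposition 2 and (12) now show that $\omega_2(d)$ is finite and $q_k\to\omega_2(d)$.

*Outer case.* Apply Lemma 2 with $e=d$. For large $k$ the point $x^k(-s_k)$ belongs to $D(0)\cap B$. Since $0\in S(0)$,

$$p_k(-s_k)\ge0.\tag{15}$$

This point lies within $Cr_ks_k=o(t_k^{1/2})$ of $x^k$, and $f$ is Lipschitz near the origin. Hence

$$\liminf f(t_kd,x^k)/t_k^{1/2}\ge0.\tag{16}$$

By (11), $\omega_1(d)=0$. Constant sequences are then admitted in the definition of $\omega_2(d)$, so $\omega_2(d)<+\infty$. Define $q_k$ by (13). Then $p_k(0)=s_kq_k$, and (12) gives $\limsup q_k\le\omega_2(d)$.

Since $\omega_1(d)=0$, the functional $f_x$ vanishes on $T(sd)$ for every $s>0$. It also vanishes on $T(0)$: by strong 2-regularity and Lemma 1, each unit vector of $T(0)$ is a limit of points of $T(sd)$ as $s\to0+$. Thus (5) holds with $\Theta_k=[-s_k,\delta]$.

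Write $\beta_k=p_k'(0)$. From (5) and (15),

$$q_k\ge\beta_k-Cs_k.\tag{17}$$

In particular $\{q_k\}$ is bounded, $\omega_2(d)$ is finite, and $p_k(0)\to0$.

To estimate $\beta_k$ we move in the opposite direction. Fix $\theta\in(0,\delta)$. The points $x^k(\theta-s_k)$ lie in $D(\theta r_k^2d)$ and are $O(r_k)$. They therefore form an *inner* sequence for the parameter values $\theta r_k^2$. Proposition 2 and (5) give

$$\theta\,\omega_2(d)\le\liminf p_k(\theta-s_k)\le\theta\liminf\beta_k+C\theta^2.$$

Dividing by $\theta$ and letting $\theta\to0$, we get $\liminf\beta_k\ge\omega_2(d)$. By (17) and the upper bound, $q_k\to\omega_2(d)$. This proves (14).

Finally, $o(t^{1/2})$-optimal points tend to $0$ by (W), and (16) holds for every outer sequence. If $\omega_1(d)<0$, these points therefore contain no outer sequence. □

In the normal case, (7) and the second-order necessary condition turn (14) into (2). In finite dimensions, uniqueness of the solution can be dropped.

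**Corollary 1.** *Let $X$ and $Y$ be finite-dimensional and $S(0)\subset\operatorname{int}B$. Suppose that at every point of $S(0)$ the mapping $F$ is 2-regular and $d$ is nondegenerate. Then (14) holds with $(\omega_1(d),\omega_2(d))$ replaced by the lexicographic minimum of the corresponding pairs over $S(0)$.*

*Proof.* Let $t_k\to0+$. By (11) and compactness, points $x^k\in S(t_kd)$ exist for large $k$, and a subsequence converges to some $\bar x\in S(0)$. The proof of (14) used (W) only to obtain convergence. So the expansion computed at $\bar x$ holds along a further subsequence. Proposition 1, applied at each other point of $S(0)$, shows that the pair at $\bar x$ is lexicographically minimal. □

## 5. Asymptotic behavior of the multipliers

In this section all spaces are finite-dimensional. The set $\mathcal N$ of nondegenerate directions is semialgebraic. Under the assumptions of Theorem 1, $\omega_1$ and $\omega_2$ are finite on $\mathcal N$, and by (6) they are semialgebraic, although $f$ and $F$ need not be. For the facts on semialgebraic sets used below, see [6].

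**Theorem 2.** *Let $F$ be 2-regular and $S(0)=\{0\}$. There is a semialgebraic set $E\subset\Sigma$ with empty interior such that the following holds for $d\in\mathcal N\setminus E$. The functions $\omega_1$ and $\omega_2$ are differentiable at $d$. For small $t>0$ the set $S(td)$ is nonempty and consists of normal points. For any choice of $x(t)\in S(td)$, the corresponding multipliers satisfy*

$$L_\sigma(td,x(t),\lambda(t))=t^{-1/2}\omega_1'(d)+\omega_2'(d)+o(1).\tag{18}$$

For right-hand side perturbations, that is, $f=f(x)$ and $F=F(x)+\sigma$, the left side of (18) is $\lambda(t)$ itself. If $\Lambda\ne\emptyset$, the multipliers thus converge to the single element $\omega_2'(d)$ of $\Lambda$, although $\Lambda$ is unbounded in the abnormal case. If $\Lambda=\emptyset$, they cannot converge, so they grow exactly like $t^{-1/2}$.

We need a fact familiar from stratification theory (compare [16]), and include its proof.

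**Lemma 4.** *Let $V\subset\Sigma$ be open and semialgebraic. Let $u:V\times(0,1)\to\mathbf R$ be semialgebraic, with a finite limit $u_0(d)$ as $r\to0+$ for every $d$. Then, for $d$ outside a meagre set, the derivative $u_d(d,r)$ exists for small $r$ and tends to $u_0'(d)$.*

*Proof.* The function $u_0$ is semialgebraic, hence $C^1$ off a nowhere dense set. Subtracting it, we may assume that $u_0=0$.

The set of points near which $u$ is not $C^1$ has dimension at most $\dim\Sigma$, and its frontier has smaller dimension. So, off a nowhere dense set, $V$ is covered by countably many balls $V'$ such that $u$ is $C^1$ on some $V'\times(0,\varepsilon)$.

For $d\in V'$, each partial derivative $\partial_iu(d,r)$ has a finite or infinite limit as $r\to0+$. If this limit is not zero, then $d$ belongs to one of the semialgebraic sets

$$\{d\in V'\mid |\partial_iu(d,r)|\ge1/j\ \ \forall\,r\in(0,1/j)\},\qquad j>1/\varepsilon,\ j\in\mathbf N.$$

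None of these has an interior point, since the mean value theorem would then contradict $u\to0$. They are therefore nowhere dense. □

*Proof of Theorem 2.* Let $U$ be the set of interior points of $\mathcal N$ near which $\omega_1,\omega_2$ are $C^1$ and $\omega_1$ is either negative or identically zero. Then $\mathcal N\setminus U$ is semialgebraic and has empty interior.

Let $d\in U$. Solutions exist for small $t$ by (11) and compactness. It suffices to consider inner or outer sequences $x^k\in S(t_kd)$. By (3) and (4), $F_x(t_kd,x^k)$ is onto for large $k$. Hence there is a unique multiplier $\lambda^k$.

*Case 1: $\omega_1=0$ near $d$.* We use the standard argument for convergence of gradients of semiconcave functions. Fix $e\in\Sigma$ and apply Lemma 2. In the definition of $p_k$ we may replace $f$ by $L(\cdot,\cdot,\lambda^k)$, so

$$\beta_k:=p_k'(0)=L_\sigma(t_kd,x^k,\lambda^k)e.$$

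For some $\varepsilon_0>0$, estimate (5) holds with $\Theta_k=[-\varepsilon_0s_k,\varepsilon_0s_k]$. As $s_k\le1$ for large $k$, we obtain, for $|\varepsilon|\le\varepsilon_0$,

$$\omega(t_k(d+\varepsilon e))\le r_k^2p_k(\varepsilon s_k)\le\omega(t_kd)+t_k(\varepsilon\beta_k+C\varepsilon^2).$$

Divide by $t_k$ and apply Theorem 1 to $d$ and to $d+\varepsilon e$. Every limit point $\beta$ of the bounded sequence $\{\beta_k\}$ satisfies

$$\omega_2(d+\varepsilon e)\le\omega_2(d)+\varepsilon\beta+C\varepsilon^2$$

for all small $\varepsilon$ of either sign. Hence $\beta=\omega_2'(d)e$, which proves (18).

*Case 2: $\omega_1(d)<0$.* By Theorem 1 the sequence is inner, so $r_k=t_k^{1/2}$ and $\xi^k=x^k/r_k$. Put $\mu^k=(I-P)^*\lambda^k+r_kP^*\lambda^k$. Then

$$L(r_k^2\zeta,r_k\xi,\lambda^k)=r_k\big(g_{r_k}(\zeta,\xi)+\langle\mu^k,G_{r_k}(\zeta,\xi)\rangle\big).$$

The derivative of this function in $\xi$ vanishes at $(d,\xi^k)$. By (4), the sequence $\{\mu^k\}$ is bounded. Introduce the polynomials

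$$\hat G=\Psi+rR,\qquad \hat g=f_x\xi+rb,\qquad \ell=\hat g+\langle\mu,\hat G\rangle$$

and the following functions of $(d,r,\xi,\mu)$, in which the polynomials are evaluated at $\zeta=d$:

$$\begin{aligned}\Delta&=r^{-1}\big(\|\hat G\|+\|\ell_\xi\|+|\hat g-\omega_1(d)-r\omega_2(d)|\big),\\ \Gamma&=r^{-1}\|\ell_\zeta-\omega_1'(d)-r\omega_2'(d)\|.\end{aligned}$$

Recall that $R_r\to R$ and $b_r\to b$ with their first derivatives. Together with Theorem 1, this shows that along $(d,r_k,\xi^k,\mu^k)$

$$\Delta\to0,\qquad L_\sigma(t_kd,x^k,\lambda^k)=\ell_\zeta/r_k+o(1).$$

So (18) follows if $\Gamma\to0$.

For $M>0$ let $\rho_M(d,r)$ be the minimum of $\Delta$ over the compact set

$$\{(\xi,\mu)\mid\|\xi\|\le M,\ \|\mu\|\le M,\ \Gamma\ge1/M\},$$

and put $\rho_M(d,r)=1$ if this set is empty. Let $E_M$ consist of those $d\in U$ for which $\liminf_{r\to0+}\rho_M(d,r)=0$. If $\Gamma\not\to0$ along our sequence, then $d$ lies in the semialgebraic set $E'=\bigcup_{M>0}E_M$. It remains to show that $E'$ has empty interior, for then we can take $E=(\mathcal N\setminus U)\cup E'$.

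Suppose otherwise. The sets $E_M$ are semialgebraic and increase with $M$, so by Baire's theorem one of them contains an open ball $V$. A semialgebraic function of one variable has one-sided limits. Hence $\rho_M(d,r)\to0$ for every $d\in V$.

Choose minimizers $(\xi(d,r),\mu(d,r))$ semialgebraically, setting them to zero where there are none. Apply Lemma 4 to the components of

$$\xi,\qquad \hat G/r,\qquad (\hat g-\omega_1-r\omega_2)/r,$$

taken along this selection. The first is bounded and so has a finite limit, and the other two tend to zero. At some $d\in V$ we therefore have $\xi_d=O(1)$ and

$$\hat G_\zeta+\hat G_\xi\xi_d=o(r),\qquad \hat g_\zeta+\hat g_\xi\xi_d=\omega_1'(d)+r\omega_2'(d)+o(r).$$

Pair the first relation with $\mu$ and add it to the second. Since $\ell_\xi=o(r)$, we obtain $\Gamma\to0$. This contradicts $\Gamma\ge1/M$. □

## 6. Arbitrary directions. Necessity of 2-regularity

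All spaces remain finite-dimensional. When a multiplier exists, the lower bound needs no assumption on $d$, and inequality constraints can be admitted.

For Theorem 3 only, let $Y=\mathbf R^m$, $K=\{0\}^l\times\mathbf R_-^{m-l}$ and $D(\sigma)=\{x\mid F(\sigma,x)\in K\}$. We discard inactive constraints, so that $F(0,0)=0$. Multipliers of inequalities are required to be nonnegative. Put

$$\mathcal C=\{\xi\mid F_x\xi\in K,\ f_x\xi\le0\},\qquad J(\xi)=\{i\mid (F_x\xi)_i=0\}.$$

A superscript $J$ selects the components with indices in $J$. Let $\kappa(d)$ be the optimal value of the following problem in $(\xi,\eta)$ (compare [7, section 4.8.2]):

$$\begin{array}{l}\text{minimize } f_\sigma d+f_x\eta+\frac12f_{xx}[\xi,\xi]\\[2pt] \text{subject to } \xi\in\mathcal C,\quad \big(F_\sigma d+F_x\eta+\frac12F_{xx}[\xi,\xi]\big)^{J(\xi)}\in K^{J(\xi)}.\end{array}\tag{19}$$

We impose 2-regularity on subsystems, as is done for other purposes in [12].

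**(R)** *If $(h,w)$ is feasible in (19) for $d=0$ and $h\ne0$, then $F^{J(h)}$ is 2-regular with respect to $h$.*

With $J=J(h)$ and $N=\ker F^J_x$, the requirement is that

$$\operatorname{im}F^J_x+F^J_{xx}[h,N]=\mathbf R^J.\tag{20}$$

For equality constraints with $\Lambda\ne\emptyset$, hypothesis (R) is 2-regularity of $F$, and $\kappa(d)$ is the right side of (7).

**Theorem 3.** *Let $S(0)=\{0\}$ and $\Lambda\ne\emptyset$, and let (R) hold. Then, for every $d\in\Sigma$,*

$$\liminf_{t\to0+}\omega(td)/t\ge\kappa(d).\tag{21}$$

*If the Mangasarian–Fromovitz condition also holds, then $\omega'(0;d)=\kappa(d)$ for every $d$.*

*Proof.* Suppose that $\omega(a_kd)<ca_k$ for some real $c$ and some $a_k\to0+$. We must show that $\kappa(d)\le c$. Treating $t$ as a variable, minimize

$$f(td,x)-ct+M_k\max\{t-a_k,0\}^2$$

over $0\le t\le2a_k$ and $x\in D(td)\cap B$. Here $M_k>0$ is so large that the objective is positive when $t=2a_k$. The minimum is negative, so a minimizer $(t_k,x^k)$ satisfies $0<t_k<2a_k$ and $f(t_kd,x^k)<ct_k$. Hence $x^k\to0$.

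The Fritz John conditions give unit vectors $(\lambda_0^k,\lambda^k)$, with $\lambda^k_0\geq0$ and $\lambda^k$ supported on the active constraints, such that

$$\lambda_0^kf_x+\lambda^kF_x=0,\qquad(\lambda_0^kf_\sigma+\lambda^kF_\sigma)d\le c\lambda_0^k\qquad\text{at }(t_kd,x^k).\tag{22}$$

After passing to a subsequence there are two cases.

First, let $x^k/t_k^{1/2}\to\xi$. Then $\xi\in\mathcal C$. By Taylor's formula, $(\xi,x^k/t_k)$ satisfies the remaining constraints of (19) up to $o(1)$, with objective value at most $c+o(1)$. These conditions are linear in $\eta$, and the sum of a polyhedral cone and a subspace is closed. So some $\eta$ satisfies them exactly, and $\kappa(d)\le c$.

Second, let $r_k=\|x^k\|$, $t_k=o(r_k^2)$ and $x^k/r_k\to h$. Then $h\in\mathcal C$. Put $J=J(h)$. Constraints outside $J$ are inactive at $x^k$ for large $k$, and we may assume that the active set $J_0\subset J$ is constant. We have

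$$r_k^{-2}F^J(t_kd,x^k)=F^J_x(x^k/r_k^2)+\tfrac12F^J_{xx}[h,h]+o(1).$$

The same closedness argument gives $w$ such that

$$y:=F^J_xw+\tfrac12F^J_{xx}[h,h]\in K^J,\qquad y^{J_0}=0.$$

Thus (R) applies, and (20) holds.

Since $h\in\mathcal C$, every element of $\Lambda$ is supported on $J$. As $\Lambda\neq\emptyset$, it follows that $f_x$ vanishes on $N$. Let $(\lambda_0,\lambda)$ be a limit point of the vectors in (22). Pass to the limit in the equation in (22), both directly and after applying it to $v\in N$ and dividing by $r_k$. This gives

$$\lambda_0f_x+\lambda F_x=0,\qquad(\lambda_0f_{xx}+\lambda F_{xx})[h,v]=0\quad\forall\,v\in N.$$

By (20), $\lambda_0>0$. Dividing by $\lambda_0$, we obtain $\lambda$ supported on $J_0$ with

$$L_x(\lambda)=0,\qquad L_{xx}(\lambda)[h,N]=\{0\},\qquad L_\sigma(\lambda)d\le c.$$

By (20), the mapping $(\xi,\eta)\mapsto F^J_x\eta+\frac12F^J_{xx}[\xi,\xi]$ on $N\times X$ is a submersion at $(h,w)$. For small $s>0$ it therefore takes the value $y-sF^J_\sigma d$ at some $(\xi_s,\eta_s)=(h,w)+O(s)$. Then $\xi_s\in\mathcal C$ and $J(\xi_s)=J$, so $(s^{-1/2}\xi_s,s^{-1}\eta_s)$ is feasible in (19). Since $\langle\lambda^J,y\rangle=0$, its objective value is

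$$L_\sigma(\lambda)d+\frac1{2s}L_{xx}(\lambda)[\xi_s-h,\xi_s-h]\le c+O(s).$$

Again $\kappa(d)\le c$, which proves (21).

For the last assertion, let $(\xi,\eta)$ be feasible in (19). The point $t^{1/2}\xi+t\eta$ violates the constraints by $o(t)$. Under the Mangasarian–Fromovitz condition it lies within $o(t)$ of $D(td)$, by Robinson's stability theorem [17]. This gives the known bound $\limsup\omega(td)/t\le\kappa(d)$. □

We return to equality constraints and prove a converse.

**Theorem 4.** *Let $PF_\sigma$ be onto $Y_2$, and suppose that $F$ is not 2-regular. Then, for every $d$ outside a certain hyperplane, there is a problem of the form (1) with $C^\infty$ data $\tilde f,\tilde F$ such that:*

(i) *$\tilde F$ and $F$ agree at $(0,0)$ together with their first and second derivatives;*

(ii) *for this problem $S(0)=\{0\}$, $0\in\Lambda$ and $\kappa(d)\ge0$;*

(iii) *its optimal value satisfies $\omega(td)=\frac12t\sin\ln t$ for small $t>0$.*

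*Proof.* Take a unit vector $h\in T(0)$ and $\lambda\ne0$ with $\lambda\Phi'(h)=0$. Then $\lambda P\ne0$, for otherwise $\lambda$ would annihilate both $Y_2$ and $Y_1$. Let $d$ lie outside the hyperplane $\langle\lambda,PF_\sigma d\rangle=0$. Put $y_0=PF_\sigma d$, and scale $\lambda$ so that $\langle\lambda,y_0\rangle=1$.

Since $h\in T(0)$, there is $w\perp h$ with $F_xw+\frac12F_{xx}[h,h]=0$. For real $v$ put

$$\alpha(v)=e^{-1/v^2},\quad \gamma(v)=vh+v^2w,\quad z(v)=(\alpha(v)d,\gamma(v)),\quad \lambda(v)=\lambda P+v\lambda(I-P),$$

with $\alpha(0)=0$. Let $\hat F$ be the second-order Taylor polynomial of $F$. Then

$$\hat F(z(v))=O(|v|^3),\qquad \lambda(v)\hat F_x(z(v))=v\lambda\Phi'(h)+O(v^2)=O(v^2).$$

For $x\in X$ write $v=\langle h,x\rangle$ and $u=x-\gamma(v)$, and define

$$\tilde F(\sigma,x)=\hat F(\sigma,x)-\hat F(z(v))-\big\langle\lambda(v),\hat F_x(z(v))u\big\rangle y_0.$$

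The last two terms are $O(\|x\|^3)$, which gives (i). Note that $\tilde F(z(v))=0$ and $\langle\lambda(v),y_0\rangle=1$. Expanding $\hat F$ at $z(v)$, we find that, as $(t,x)\to0$,

$$\langle\lambda(v),\tilde F(td,x)\rangle=(t-\alpha(v))(1+o(1))+O(\|u\|^2).$$

Hence there are a ball $B$ and $C>0$ such that $|t-\alpha(v)|\le C\|u\|^2$ for all small $t\ge0$ and all feasible $x\in B$.

Let $\chi(t)=\frac12t\sin\ln t$, with $\chi(0)=0$. This function is 1-Lipschitz, and $\chi\circ\alpha$ is $C^\infty$ and flat at $0$. Put

$$\tilde f(x)=2C\|u\|^2+\chi(\alpha(v)).$$

At feasible points, $\tilde f(x)\ge C\|u\|^2+\chi(t)$. The value $\chi(t)$ is attained at $x=\gamma(v)$ with $\alpha(v)=t$, which proves (iii). For $t=0$, optimality forces $u=0$, then $\alpha(v)=0$, and so $x=0$. Finally, $\tilde f_x=0$ and $\tilde f_{xx}$ is positive semidefinite, which completes (ii). □

In this problem (21) fails, and no expansion of the form (14) exists. Thus, when $PF_\sigma$ is onto $Y_2$, the first and second derivatives of $F$ guarantee (21) for all problems with $S(0)=\{0\}$ and $\Lambda\ne\emptyset$ **if and only if** $F$ is 2-regular.

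## 7. Examples

Let $\varphi(s)=e^{-1/s^2}$, with $\varphi(0)=0$. In Examples 1–4 we take $\Sigma=\mathbf R$ and $d=1$. In each of them $S(0)=\{0\}$ and quadratic growth fails.

*Example 1.* Let $f=x_1^2+ax_1x_2+\varphi(x_2)$ and $F=x_1x_2-\sigma$. Here $\Lambda=\mathbf R$ and $\omega_2(1)=a$, and the infimum in (7) is not attained. Direct minimization gives, for small $t>0$,

$$\omega(t)=at+t^2(1+2\ln(1/t)),\qquad |x_2(t)|=(2\ln(1/t))^{-1/2}.$$

The solutions satisfy no Hölder estimate. Nevertheless (14) holds, and $\lambda(t)\to-a$ in accordance with (18).

*Example 2.* Let $f=x_1+x_1^2-x_3^2+\varphi(x_2)$ and

$$F=(x_3^2-x_1^2-x_2^2-\sigma,\ x_1x_3-x_2^2x_3).$$

Then $F$ is 2-regular, $d$ is nondegenerate, and $\Lambda=\emptyset$. On $\mathcal A(1)$ we have $\xi_1=0$, $\xi_3^2=1+\xi_2^2$ and $\eta_1=\xi_2^2$. So $\omega_1(1)=0$ and $\omega_2(1)=-1$, and indeed $\omega(t)=-t$. The directional derivative is finite although there is no multiplier. Its computation uses the third derivative of $F$.

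*Example 3.* Let $|a|<1$, and minimize $x_3+x_1^2+ax_1x_2+\varphi(x_2)$ subject to $\pm(x_1x_2-\sigma)\le x_3$. Both (R) and the Mangasarian–Fromovitz condition hold. The bounds of [10] only place the Dini derivatives of $\omega$ in $[-1,1]$. Theorem 3 gives $\omega'(0;1)=a$.

*Example 4.* Let $f=x_1+x_2^{2q}$ with an integer $q\ge2$, and let $F=x_1(x_1^2+x_2^2)-\sigma$. The cubic part of $F$ is regular at its nonzero zeros. For $t>0$, a feasible point with $f\le\varepsilon\le1$ satisfies $t\le2\varepsilon^{1+1/q}$. The feasible points with $x_2^2=t^{1/(q+1)}$ have $f\le2t^{q/(q+1)}$. Hence $\omega(t)$ has exact order $t^{q/(q+1)}$.

So, for degeneracy of order three, even the leading exponent can depend on the growth of $f$.

*Example 5 (the chain).* Consider the horizontal chain of [1, section 6]. With $\alpha_i=m-i+\frac12$ and $m\geq2$, one minimizes $\sum\alpha_iv_i$ subject to

$$u_i^2+v_i^2=1\ \ (i=1,\dots,m),\qquad \textstyle\sum u_i=m+\sigma_1,\qquad \sum v_i=\sigma_2.$$

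Here $T(0)=\{0\}$, and directions with $d_1<0$ are nondegenerate. The solution $(0,\nu)$ of the first adjoint problem has $\nu_i$ proportional to $\alpha_i-m/2$. The constraints defining $\mathcal A(d)$ give $\sum\eta_i=d_2$ and $\sum\nu_i\eta_i=0$ for the vertical components of $\eta$. Theorem 1 thus adds a second term to the formula in [1]:

$$\omega(td)=-\Big(\frac{m(m^2-1)|d_1|}{6}\Big)^{1/2}t^{1/2}+\frac m2d_2\,t+o(t).$$

## 8. Concluding remarks

For strongly 2-regular equality constraints and nondegenerate directions, the optimal value of a well-posed problem is determined up to $o(t)$ by two derivatives of $f$ and three derivatives of $F$. As in the normal case, the growth of $f$ plays no role. Theorem 4 and Example 4 show how this fails beyond 2-regularity.

Several restrictions remain. In degenerate directions we have only the finite-dimensional lower bound (21), which assumes $\Lambda\ne\emptyset$. We do not claim that nondegenerate directions are generic in infinite dimensions. Theorem 2 is finite-dimensional and excludes a thin set of directions. Some exclusion is unavoidable, since $\omega_1$ and $\omega_2$ need not be differentiable everywhere, but we have not described the smallest exceptional set.
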